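# The Joint Sample and Communication Complexity of Distributed Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, which pairs of sample and communication complexities $M$ agents can attain on stochastic nonconvex strongly-concave minimax problems. We assume that the oracles have bounded variance and are mean-squared smooth, that each call uses a fresh sample, and that all agents can exchange messages in each round. The dimension is unrestricted, and the tolerance $\epsilon$ is below an explicit threshold. Our bounds match in $\epsilon$, $M$, the condition number, the noise level, the similarity of the local objectives, and the number $K$ of samples per agent per round. The lower bound covers all randomized algorithms. With identical data and sufficiently many agents, the optimal number of rounds decays first as $K^{-1/4}$, then as $K^{-1/2}$, and finally as $K^{-1}$. The result identifies when the two complexities can be minimized together, and gives the trade-off between them when they cannot.

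## 1 Introduction

We study $M\ge2$ agents that seek a stationary point of
$$\min_x\ \Phi(x),\qquad \Phi(x)\triangleq\max_y f(x,y),\qquad f\triangleq\frac1M\sum_{i=1}^M f_i. \tag{1}$$
Each $f_i$ is $L$-smooth and $\mu$-strongly concave in $y$. Agent $i$ sees $f_i$ only through stochastic gradients of variance at most $\sigma^2$. The goal is a point $\hat x$ with $\mathbf E\|\nabla\Phi(\hat x)\|\le\epsilon$.

Zhang, Mancino-Ball, Aybat and Xu [1] showed that, under mean-squared smoothness, $\mathcal O(\epsilon^{-3})$ oracle calls and $\mathcal O(\epsilon^{-2})$ communication rounds can be achieved together. They compared each count with a separate lower bound. Separate bounds do not say how one resource substitutes for the other. For example, with identical data one agent can solve (1) without communicating, but the other agents then contribute nothing. How many rounds are needed to make use of them, and how many rounds do extra local samples save?

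We answer both questions. Let $\Delta$ bound the initial gaps, let each $f_i-f$ be $\delta$-smooth, and put
$$\kappa=\frac L\mu,\qquad T=\frac{L\Delta}{\epsilon^2},\qquad s=\frac\sigma\epsilon,\qquad S=\kappa^{3/2}sT,\qquad \varphi(t)=\min\{t,\sqrt t\}.$$
Suppose every agent makes at most $K$ oracle calls between consecutive all-to-all exchanges. For mean-squared smooth oracles and small $\epsilon$ (Parameter Condition 1), the optimal number of rounds is, up to logarithms,
$$\boxed{\ \mathcal R(K)=1+T\varphi\Big(\frac\delta\mu\Big)+\min\Big\{\frac{\sqrt\kappa\,T}{K^{1/4}},\ \frac{\kappa T}{\sqrt K},\ \frac SK\Big\}+\frac S{MK}.\ } \tag{2}$$
The minimum changes branch at $K=\kappa^2$ and at $K=\kappa s^2$. The case $\delta=2L$ allows arbitrary heterogeneity, as in [1].

**Contributions.** Under these assumptions we prove the following.

1. A new method, `LPDA-VR`, attains (2) up to a factor $\log^4T$ (Theorem 1).
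2. No randomized algorithm improves on (2) by more than a factor $\mathcal O(\log 2M)$, even with messages of unlimited size (Theorem 2).
3. These bounds give the least number of samples for a given budget of rounds (Corollary 1). For identical data and fixed $L,\mu,\sigma,\Delta$, fewer than $\epsilon^{-1}$ rounds give at most a logarithmic speedup over one agent. A speedup by $M$ takes $\tilde\Theta(M/\epsilon)$ rounds when $\mathrm{polylog}(1/\epsilon)\ll M\le1/\epsilon$.
4. The first two branches of the lower bound survive unlimited reuse of $K$ stored samples. Without mean-squared smoothness, the savings in these branches are impossible while $K\le\sqrt\kappa s^2$ (Theorem 3).

**Notation and definitions.** We write $z=(x,y)$ and use $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, which the symbols $\lesssim,\gtrsim,\asymp$ hide. A tilde also hides powers of $\log(MT)$.

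**Organization.** Sections 2 and 3 cover earlier work and the model. Section 4 gives the method and the main results. All proofs are in the appendices.

## 2 Related Work

| Method | Data | Samples per agent | Rounds |
|---|---|---|---|
| DGDA-VR [1] | arbitrary | $\mathcal O(\kappa^4sT)$ | $\mathcal O(\kappa^3T)$ |
| DREAM [2] | arbitrary | $\mathcal O(\kappa^3sT/M)$ | $\tilde{\mathcal O}(\kappa^2T)$ |
| VR-SPDE [3] | one agent | $\mathcal O(\kappa^{3/2}\epsilon^{-3})$ | none |
| **This paper, upper bound** | any $\delta$ | $K$ per round | $\tilde{\mathcal O}(\mathcal R(K))$ |
| **This paper, lower bound** | any $\delta$ | $K$ per round | $\tilde\Omega(\mathcal R(K))$ |

*Table 1: Leading terms on a well-connected network. VR-SPDE uses game or Moreau-envelope stationarity.*

**Distributed optimization.** Woodworth et al. [4] settled the intermittent-communication complexity of stochastic convex minimization with identical data and bounded variance. There, the better of minibatching and a single machine is optimal. For convex problems, the effect of similarity was studied in [5, 6]. For nonconvex minimization with variance reduction, the methods of [7, 8] have a term $T/\sqrt K$ in their round complexity, while the corresponding lower bound in [8] is $T/K$. The case $\kappa=1$ of our results closes this gap for small $\epsilon$.

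**Minimax optimization.** The deterministic lower bound $\Omega(\sqrt\kappa T)$ is due to [9, 10]. For one agent with a mean-squared smooth oracle, the order $\kappa^{3/2}\epsilon^{-3}$ is attained in [3], and lower bounds of this order appear in [11, 12]. Wu et al. [13] treat bounded-variance oracles, hiding the primal and dual coordinates by separate rotations. For sums of $n$ functions with $\kappa\ge\sqrt n$, the term $n^{3/4}\sqrt\kappa T$ from [10] was shown to be necessary in [14]. This equals $K$ times our first branch when $n=K$. These are single-agent results. The distributed methods [1, 2, 15] give upper bounds at particular pairs of complexities.

**Comparison of techniques.** Our method combines several known devices:

- the two proximal loops of minimax Catalyst [10];
- corrected local subproblems, as in DANE [5] and in [7, 8];
- the SARAH and SPIDER recursions [16, 17];
- the median trick [18].

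What makes the combination optimal is a bound on the total *length* of the path along which gradients are requested. This bound does not depend on how much work is done locally.

Our lower bound builds on zero-chains [19], dual chains [9, 10], smoothly gated Bernoulli oracles [20], and quadratic lifting [11]. We construct a family of chains in which only the weak links are hidden. Varying the strength of those links yields every term of (2).

## 3 Preliminaries

All algorithms start at the origin and know the problem parameters.

**Assumption 1.** Each $f_i$ is $L$-smooth, and each $f_i(x,\cdot)$ is $\mu$-strongly concave.

**Assumption 2.** $\Phi(0)-\inf\Phi\le\Delta$ and $\Phi(0)-f(0,0)\le\Delta$.

**Assumption 3.** $\mathbf E\tilde\nabla f_i(z;\xi)=\nabla f_i(z)$ and $\mathbf E\|\tilde\nabla f_i(z;\xi)-\nabla f_i(z)\|^2\le\sigma^2$ for all $i,z$.

**Assumption 4.** $\mathbf E\|\tilde\nabla f_i(z;\xi)-\tilde\nabla f_i(z';\xi)\|^2\le L^2\|z-z'\|^2$ for all $i,z,z'$.

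**Assumption 5.** Each $f_i-f$ is $\delta$-smooth, where $0\le\delta\le2L$.

We say the data are *identical* if all agents have the same objective and the same oracle distribution. Under Assumption 1, the maximizer $y^*(x)$ is $\kappa$-Lipschitz, $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, and $\Phi$ is $2\kappa L$-smooth [21, Lemma 4.3].

**Definition 1.** An *oracle call* submits two points and returns their stochastic gradients for one fresh independent sample. In a *round*, each agent makes at most $K$ adaptive calls to its own oracle, and then the agents exchange arbitrary messages. Algorithms may be randomized.

Let $R^*(K)$ be the least $R\ge1$ such that, in every dimension, some $R$-round algorithm achieves $\mathbf E\|\nabla\Phi(\hat x)\|\le\epsilon$ on all admissible instances. The per-agent sample complexity of an algorithm is $N=KR$.

**Remark 1.** Varying batch sizes, as in [1], fit this model. A schedule of $R$ batch sizes with sum $N$ can be run in $2R$ rounds with $K=\lceil N/R\rceil$.

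**Parameter Condition 1.** For a sufficiently small absolute constant $c_0$,
$$\epsilon\le c_0\min\Big\{\frac\sigma{\sqrt\kappa},\ \frac{L\Delta}{\kappa^{3/2}\sigma}\Big\}.$$
Equivalently, $s\ge\sqrt\kappa/c_0$ and $T\ge\kappa^{3/2}s/c_0$.

## 4 `LPDA-VR` Method

The name stands for Locally Preconditioned Descent Ascent with Variance Reduction. To describe and analyze the method, we replace $L$ by $32L$. This preserves the assumptions and changes (2) by a constant factor. Set
$$h=\max\{4\mu,\,16\delta,\,L/\sqrt K\}\le L,\qquad \theta=\sqrt{\mu/h},\qquad a=\frac\epsilon{1500\sqrt\kappa},\qquad \Lambda=C\log T.$$
For centers $\bar x$ and $w$, define
$$\mathcal A(z)=\big(\nabla_xf(z)+2L(x-\bar x),\ -\nabla_yf(z)+h(y-w)\big).$$
We use the dual pair of norms
$$|z|^2=\tfrac Lh\|x\|^2+\|y\|^2\ge\|z\|^2,\qquad |g|_*^2=\tfrac hL\|g_x\|^2+\|g_y\|^2\le\|g\|^2.$$
A *request* at $z$ with accuracy $a'$ returns $\nabla f(z)$ up to Euclidean error $a'$, and hence an estimate $\hat g$ of $\mathcal A(z)$. The subroutine `Local` reduces this residual using only the oracle of agent 1 (Lemma 2). Appendix C specifies how requests are answered.

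> **Algorithm 1: `LPDA-VR`**
>
> 1. Set $\bar x=0$ and $z=0$.
> 2. Set $z=(x,y)\leftarrow\mathtt{Inner}(\bar x,z,a)$.
> 3. If $\|x-\bar x\|>\epsilon/(8L)$, set $\bar x\leftarrow x$ and return to step 2.
> 4. Output the $x$-part of $\mathtt{Inner}(\bar x,z,a/\kappa)$.
>
> **$\mathtt{Inner}(\bar x,z,a')$.** Set $v=y$, repeat (a)–(c) $\lceil\Lambda/\theta\rceil$ times, and return $z$.
>
> (a) Set $w\leftarrow(y+\theta v)/(1+\theta)$.
>
> (b) Request $\hat g$ at $z$ with accuracy $a'$. If $|\hat g|_*>8a'$, set $z\leftarrow\mathtt{Local}(z,\hat g)$ and repeat (b).
>
> (c) Set $v\leftarrow(1-\theta)v+\theta\big(y-h(w-y)/\mu\big)$.

### Main Results

**Theorem 1.** *Under Assumptions 1–5 and Parameter Condition 1, for every $K\ge1$, `LPDA-VR` achieves $\mathbf E\|\nabla\Phi(\hat x)\|\le\epsilon$ in $\mathcal O(\mathcal R(K)\log^4T)$ rounds.*

**Theorem 2.** *Under the same conditions,*
$$R^*(K)\gtrsim1+T\varphi\Big(\frac\delta\mu\Big)+\frac1{\log2M}\min\Big\{T\varphi\Big(\frac\kappa{\sqrt K}\Big),\frac SK\Big\}+\frac S{MK}.$$
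*The last two terms are already necessary for identical data.*

The next result expresses these bounds as a trade-off.

**Corollary 1.** *Under the same conditions, let $N^*(R)$ be the least per-agent sample complexity attainable with at most $R$ rounds. No algorithm succeeds if $R<cT\varphi(\delta/\mu)$. If $R\ge C(1+T\varphi(\delta/\mu))\log^4T$, then*
$$N^*(R)=\tilde\Theta\Big(\sqrt\kappa T+\frac SM+\min\Big\{S,\ \frac{\kappa^2T^2}R,\ \frac{\kappa^2T^4}{R^3}\Big\}\Big). \tag{3}$$

**Remark 2 (joint optimality).** Ignore logarithms, let $1\ll M\le\kappa s$, and put $\omega=M\sqrt\kappa/s$. The least sample complexity is $S/M$. By (3), attaining it takes
$$T\varphi(\delta/\mu)+T\min\{\omega,\omega^{1/3}\}$$
rounds. One algorithm can therefore minimize both resources exactly when $\varphi(\delta/\mu)\gtrsim\min\{\omega,\omega^{1/3}\}$. This always holds for arbitrary heterogeneity, and it fails for identical data.

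**Remark 3 (minimization).** For $\kappa=1$, our hard instances have the form $F(x)-\frac L2\|y\|^2$. Distributed nonconvex minimization under the same conditions therefore has round complexity
$$\tilde\Theta\Big(1+\frac{\delta\Delta}{\epsilon^2}+\min\Big\{\frac{L\Delta}{\sqrt K\epsilon^2},\frac{L\Delta\sigma}{K\epsilon^3}\Big\}+\frac{L\Delta\sigma}{MK\epsilon^3}\Big).$$

**Remark 4 (networks).** Theorem 2 holds on every network. On a strongly connected network of diameter $D$, one exchange can be simulated in $D$ rounds, so our bounds are tight up to $D$ and logarithms. Suppose, as in [1], that a doubly stochastic mixing matrix satisfies $\|W-\frac1M\mathbf 1\mathbf 1^\top\|_2=\rho<1$. Then $W^k$ is entrywise positive once $\rho^k<1/M$, so $D\le1+\log M/(1-\rho)$. Hence (2) remains tight up to logarithms when the spectral gap is constant.

The last result examines two changes to the oracle model.

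**Theorem 3.** *Suppose Parameter Condition 1 holds and the data are identical.*

*(a) Under Assumptions 1–4, suppose each agent instead stores $K\le c\kappa s^2$ independent samples and may query them adaptively, subject to any fixed finite query budget. Then $\Omega\big(T\varphi(\kappa/\sqrt K)/\log(MT)\big)$ rounds are still necessary.*

*(b) Under Assumptions 1–3 only,*
$$R^*(K)\gtrsim\frac{T\min\{\sqrt\kappa,\ \kappa s^2/K\}}{\log2M}+\frac{\kappa s^2T}{MK}.$$

## 5 Conclusion

For small $\epsilon$, formula (2) gives the joint sample and communication complexity of (1) up to logarithms. Comparison with Theorem 3(b) shows that mean-squared smoothness saves rounds as well as samples. We have not characterized tolerances outside Parameter Condition 1, or the dependence on poorly connected topologies.

---

## Appendix A: Notation and Overview of the Proof

For a center $\bar x$, let $F_{\bar x}(x,y)=f(x,y)+L\|x-\bar x\|^2$. This function is $L$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Denote its saddle point by $(x_*,y_*)$ and its minimizer at fixed $y$ by $x(y)$. Define
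$$\psi(y)=-F_{\bar x}(x(y),y),\qquad \Psi(\bar x)=\min_x\{\Phi(x)+L\|x-\bar x\|^2\},\qquad D_{\bar x}(y)=\psi(y)+\Psi(\bar x).$$
Then $\psi$ is $\mu$-strongly convex and $D_{\bar x}=\psi-\min\psi$. Since $F_{\bar x}(x_*,y)\le\Psi(\bar x)$,
$$\tfrac L2\|x(y)-x_*\|^2\le D_{\bar x}(y). \tag{4}$$
Also $\nabla_{\bar x}D_{\bar x}(y)=2L(x(y)-x_*)$, which has norm at most $\sqrt{8LD_{\bar x}(y)}$ by (4). Therefore
$$\sqrt{D_{\bar x'}(y)}\le\sqrt{D_{\bar x}(y)}+\sqrt{2L}\,\|\bar x'-\bar x\|. \tag{5}$$

Appendix B shows that the method makes $\tilde{\mathcal O}(T\sqrt{h/\mu})$ requests along a path of length $\tilde{\mathcal O}(\sqrt\kappa\Delta/\epsilon)$. Appendix C converts these two quantities into rounds. Appendix D proves the lower bounds.

"With high probability" means with probability at least $1-T^{-C'}$. The constant $C'$ can be made as large as needed through the constant in $\Lambda$.

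## Appendix B: Convergence Analysis

### B.1 Bound of the Gradient Estimation Error

**Lemma 1.** *Let an unbiased oracle for a map $g$ have variance at most $\sigma_0^2$ at the requested points. Suppose its same-sample differences have variance at most $L_0^2\|z-z'\|^2$. Consider at most $Q\le T^C$ adaptive requests along a path of length at most $P$. With high probability, all of them can be answered to accuracy $a'$ using*
$$\mathcal O\Big(\Lambda\Big[Q+\frac{\sigma_0^2+L_0\sigma_0P}{a'^2}\Big]\Big)$$
*calls.*

*Proof.* Put $b=a'/12$. Maintain an even number $m\asymp\Lambda$ of estimates, using independent samples.

Restart each estimate with a batch of size $\lceil2\sigma_0^2/b^2\rceil$ at the first request, and whenever the path since the last restart exceeds length $\sigma_0/L_0$. At any other move $z\to z'$, add the mean of $\lceil2L_0\sigma_0\|z'-z\|/b^2\rceil$ sampled differences. There are at most $1+L_0P/\sigma_0$ restarts, which gives the stated cost.

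A restart contributes variance at most $b^2/2$. A move contributes at most $b^2L_0\|z'-z\|/(2\sigma_0)$. Within one restart period, these bounds sum to at most $b^2$. Let $u_k\ge0$ be the unused part of this budget after request $k$, and let $e_k^j$ be the error of estimate $j$.

Each process $\|e_k^j\|^2+u_k$ is a nonnegative supermartingale starting from $b^2$. Given the past and the current request, the updates for different $j$ are independent. Hence the product of these processes over any index set $J$ is also a supermartingale.

By the maximal inequality, the probability that all errors in $J$ ever exceed $4b$ simultaneously is at most $16^{-|J|}$. Take a union bound over sets of size $m/2$ and over periods. With probability at least $1-Q2^{-m}$, more than half of the estimates are within $4b$ of $g(z)$ at every request.

Return an estimate that lies within $8b$ of more than half of the estimates. One exists, and its error is at most $12b$. ∎

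### B.2 The Local Solver

**Lemma 2.** *Suppose $|\hat g-\mathcal A(z^\circ)|_*\le a'$. Using $\mathcal O(\Lambda^2L^2/h^2)$ calls, agent 1 can find with high probability a point $z=\mathtt{Local}(z^\circ,\hat g)$ such that*
$$|z-z^\circ|\le2|\hat g|_*/h,\qquad |\mathcal A(z)|_*\le|\hat g|_*/4+a'.$$

*Proof.* Define $\mathcal A_1$ like $\mathcal A$, with $f_1$ in place of $f$, and put
$$\mathcal B(z)=\mathcal A_1(z)-\mathcal A_1(z^\circ)+\hat g.$$
Strong convexity and concavity give $\langle\mathcal B(z)-\mathcal B(z'),z-z'\rangle\ge h|z-z'|^2$. Sampled differences of $\mathcal A_1$ have mean squared $|\cdot|_*$-norm at most $9L^2|z-z'|^2$.

Start from $z_0=z^\circ$ and $d_0=\hat g$. With $\eta=h/(9\cdot10^4L^2)$, iterate
$$z_{k+1}=z_k-\eta\big(\tfrac hLd_{k,x},\,d_{k,y}\big),\qquad d_{k+1}=d_k+\mathcal A_1(z_{k+1};\xi_k)-\mathcal A_1(z_k;\xi_k).$$
Since $|z_{k+1}-z_k|=\eta|d_k|_*$, expanding the square gives
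$$\mathbf E|d_{k+1}|_*^2\le(1-2\eta h+9\eta^2L^2)\,\mathbf E|d_k|_*^2\le(1-\eta h)\,\mathbf E|d_k|_*^2.$$
The error $d_k-\mathcal B(z_k)$ is a martingale starting at zero, so
$$\mathbf E|d_k-\mathcal B(z_k)|_*^2\le9\eta^2L^2\sum_j\mathbf E|d_j|_*^2\le10^{-4}|\hat g|_*^2.$$
For $k=\lceil10/(\eta h)\rceil$, it follows that $\mathbf E|\mathcal B(z_k)|_*^2\le4\cdot10^{-4}|\hat g|_*^2$. Thus $|\mathcal B(z_k)|_*\le|\hat g|_*/16$ with probability above $3/4$. In that event, strong monotonicity gives $|z_k-z^\circ|\le2|\hat g|_*/h$.

Generate $\mathcal O(\Lambda)$ independent candidates, and discard those that violate this distance bound. Estimate $\mathcal B$ at each survivor to accuracy $|\hat g|_*/32$. For this, apply Lemma 1 to a single request, using sampled differences from $z^\circ$ and $\sigma_0=2L|\hat g|_*/h$.

With high probability, the candidate with the smallest estimated residual satisfies $|\mathcal B(z)|_*\le|\hat g|_*/8$. Finally, Assumption 5 and $h\ge16\delta$ give
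$$|\mathcal A(z)-\mathcal B(z)|_*\le a'+\delta|z-z^\circ|\le a'+|\hat g|_*/8.\qquad∎$$

For the rest of this appendix, assume that all requests and all calls to `Local` succeed. While $|\hat g|_*>8a'$, the next estimate in step (b) has norm at most $|\hat g|_*/4+2a'\le|\hat g|_*/2$. So step (b) ends with $|\mathcal A(z)|_*\le9a'$. If its first estimate is $\hat g$, then
$$\text{it makes }\mathcal O\big(1+\log(1+|\hat g|_*/a')\big)\text{ requests, along a path of length at most }4|\hat g|_*/h. \tag{6}$$

### B.3 Bound of the Dual Suboptimality

**Lemma 3.** *Let $a'\in\{a,a/\kappa\}$ and $e=9a'$. Suppose `Inner` starts with $D_0\triangleq D_{\bar x}(y)\lesssim\kappa\Delta$. Then its output satisfies*
$$D_{\bar x}(y)\le7e^2/\mu,\qquad \|x-x_*\|\le45\sqrt\kappa\,a'/L.$$
*Moreover, both before and after each execution of step (b),*
$$\|y-w\|\lesssim\theta\big(\sqrt{D_0/\mu}+a'/\mu\big). \tag{7}$$

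*Proof.* Mark values after one iteration by $+$. Put $g=h(w-y^+)$, and write $-\nabla_yf(z^+)=g+r$. The residual bound gives $\|r\|\le e$ and $\|\nabla_xF_{\bar x}(z^+)\|^2\le Le^2/h$.

By strong convexity in $x$, we have $-F_{\bar x}(z^+)\ge\psi(y^+)-e^2/(2h)$. Since $\psi(u)\ge-F_{\bar x}(x^+,u)$, every $u$ satisfies
$$\psi(u)\ge\psi(y^+)-\frac{e^2}{2h}+\langle g+r,u-y^+\rangle+\frac\mu2\|u-y^+\|^2. \tag{8}$$

Let $E=D_{\bar x}(y)+\frac\mu2\|v-y_*\|^2$ and $\bar v=(1-\theta)v+\theta y^+$. Then $v^+=\bar v-\theta g/\mu$, so
$$\tfrac\mu2\|v^+-y_*\|^2\le\tfrac{(1-\theta)\mu}2\|v-y_*\|^2+\tfrac{\theta\mu}2\|y^+-y_*\|^2-\theta\langle g,\bar v-y_*\rangle+\tfrac{\|g\|^2}{2h}.$$
Add (8) at $u=y$ and at $u=y_*$, with weights $1-\theta$ and $\theta$. Use the identities
$$y^+-(1-\theta)y-\theta\bar v=-\frac{1-\theta^2}hg,\qquad y^+-(1-\theta)y-\theta y_*=\frac{\theta^2}hg+\theta(v^+-y_*).$$
Since $\theta\le1/2$, we obtain
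$$E^+\le(1-\theta)E-\frac{\|g\|^2}{4h}+\frac{\theta^2e\|g\|}h+\theta e\sqrt{\frac{2E^+}\mu}+\frac{e^2}{2h}.$$
Young's inequality now gives
$$\Big(1-\frac\theta2\Big)E^++\frac{\|g\|^2}{8h}\le(1-\theta)E+\frac{2\theta e^2}\mu. \tag{9}$$
Hence $E^+\le(1-\theta/2)E+3\theta e^2/\mu$. Initially $E\le2D_0$, so after $k$ iterations
$$E\le2(1-\theta/2)^kD_0+6e^2/\mu.$$
Since $\mu D_0/e^2\le T^C$, the final value is at most $7e^2/\mu$. By (4) and the primal residual bound,
$$\|x-x_*\|\le\frac e{\sqrt{Lh}}+\sqrt{\frac{14e^2}{\mu L}}\le\frac{5e}{\sqrt{\mu L}}.$$
Finally, $\|y-w\|\le\theta\|v-y\|\lesssim\theta\sqrt{E/\mu}$, and (9) bounds $\|y^+-w\|=\|g\|/h$. This proves (7). ∎

### B.4 Bound of the Path Length

**Lemma 4.** *Steps 1–3 make $Q\lesssim\Lambda^2T/\theta$ requests along a path of length at most $P\triangleq C\Lambda\sqrt\kappa\Delta/\epsilon$. Step 4 makes $\mathcal O(\Lambda^2/\theta)$ requests along a path of length $\mathcal O(\Lambda a/\mu)$. The output satisfies $\|\nabla\Phi(\hat x)\|\le3\epsilon/8$.*

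*Proof.* **Initialization.** Assumption 2 gives
$$\|\nabla_yf(0)\|^2\le2L\Delta,\qquad \|y^*(0)\|^2\le2\Delta/\mu,\qquad \|\nabla\Phi(0)\|^2\le4\kappa L\Delta.$$
Hence $\|\nabla_xf(0)\|^2\lesssim\kappa L\Delta$. The first dual gap is at most $\Delta+\|\nabla_xf(0)\|^2/(2L)\lesssim\kappa\Delta$. By (6), the first execution of (b) has path length $\mathcal O(\sqrt{\kappa\Delta/\mu})$.

**Movement of the center.** Lemma 3 gives $\|x-x_*\|\le\epsilon/(32L)$. Whenever the center moves, this is at most $\|x-\bar x\|/4$. Therefore
$$\Psi(x)\le\Psi(\bar x)-L\|x_*-\bar x\|^2+L\|x_*-x\|^2\le\Psi(\bar x)-\tfrac L2\|x-\bar x\|^2.$$
Let $d_t>\epsilon/(8L)$ be the lengths of the moves. Since $\Psi(0)-\inf\Psi\le\Delta$, we have $\sum_td_t^2\le2\Delta/L$. So there are at most $128T$ moves, and $\sum_td_t\le16\Delta/\epsilon$.

By (5), the call following move $t$ starts with $D_0\lesssim Ld_t^2\lesssim\Delta$. Lemma 3 thus applies to every call, by induction.

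**Path length.** Each later execution of (b) starts where the previous one ended. Its first estimate therefore satisfies
$$|\hat g|_*\le10a+h\|w-w_{\rm old}\|+2\sqrt{Lh}\,\|\bar x-\bar x_{\rm old}\|.$$
The change in $w$ is bounded by two applications of (7). Summing (6) over all iterations bounds the path length in steps 1–3 by a constant times
$$\Lambda\sqrt{\kappa\Delta/\mu}+\Lambda\sum_t\big(\sqrt\kappa\,d_t+a/\mu\big)\lesssim\Lambda\sqrt\kappa\Delta/\epsilon.$$
Here we used $T\ge\kappa$. In step 4, the center does not move and $D_0\lesssim a^2/\mu$, so the same argument gives $\mathcal O(\Lambda a/\mu)$. All first estimates are at most $T^Ca'$, so each execution of (b) makes $\mathcal O(\Lambda)$ requests.

**Output.** At the last center, $\|\nabla\Phi(x_*)\|=2L\|x_*-\bar x\|\le5\epsilon/16$. Step 4 gives $\|\hat x-x_*\|\le\epsilon/(32\kappa L)$. The $2\kappa L$-smoothness of $\Phi$ completes the proof. ∎

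## Appendix C: Complexity Analysis

### The Proof of Theorem 1

The definitions and Parameter Condition 1 give
$$\frac Pa\asymp\frac{\Lambda T}\mu,\qquad \frac{\sigma^2+L\sigma P}{a^2}\lesssim\Lambda S,\qquad \frac{\sigma^2+L\sigma\Lambda a/\mu}{(a/\kappa)^2}\lesssim\Lambda\kappa^3s^2\lesssim\Lambda S. \tag{10}$$

A *global request* is answered by Lemma 1, applied to the average of one independent sample from each agent. For this oracle, $\sigma_0=\sigma/\sqrt M$ and $L_0=L/\sqrt M$. By (10), any $Q'$ of the method's requests can be answered globally in
$$\mathcal O\Big(\Lambda Q'+\frac{\Lambda^2S}{MK}\Big) \tag{11}$$
rounds. Each call to `Local` takes $\mathcal O(\Lambda^2)$ rounds, because $L^2/h^2\le K$.

**Case 1: $\delta\ge\mu$ or $K\le\kappa^2$.** Answer every request globally. The number of rounds is
$$\mathcal O\Big(\Lambda^4T\sqrt{h/\mu}+\frac{\Lambda^2S}{MK}\Big).$$
If $K>\kappa^2$, then $h\asymp\delta$, so $T\sqrt{h/\mu}\asymp T\varphi(\delta/\mu)$. If $K\le\kappa^2$, then
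$$T\sqrt{h/\mu}\lesssim T\varphi(\delta/\mu)+\sqrt\kappa T/K^{1/4},$$
and the last term is the minimum in (2), since $s\ge\sqrt\kappa$.

**Case 2: $\delta<\mu$ and $K>\kappa^2$.** Now $h\asymp\mu$. Step 4 is answered globally, in $\mathcal O(\Lambda^4+\Lambda^2S/(MK))$ rounds. In steps 1–3, agent 1 answers most requests by itself. Set
$$r=\min\Big\{\frac a{3\delta},\,r_K\Big\},\qquad r_K=\begin{cases}a\sqrt K/L,&K\le\kappa s^2,\\ P,&K>\kappa s^2,\end{cases}$$
where $a/0=\infty$. In both branches $r\le P$.

Call the first request an *anchor*. Start a new anchor whenever the path since the previous anchor exceeds length $r$. At an anchor $z^\circ$, make a global request with accuracy $a/3$.

At any other request $z$, agent 1 adds to the anchor's answer an estimate of $\nabla f_1(z)-\nabla f_1(z^\circ)$ with accuracy $a/3$. It obtains this from Lemma 1, using sampled differences from $z^\circ$, with $L_0=L$ and $\sigma_0=\min\{2\sigma,Lr\}$. The total error is at most $2a/3+\delta r\le a$.

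Let $\mathcal M=\min\{\kappa T/\sqrt K,\,S/K\}$, which is the minimum in (2) in this case. By (10), the number of anchors is at most
$$1+P/r\lesssim1+\Lambda T\delta/\mu+\Lambda\mathcal M.$$
Outside global requests, the number of calls made by agent 1, including those in `Local`, is
$$\mathcal O\big(\Lambda^4\kappa^2T+\Lambda L\sigma_0P/a^2\big).$$
We have $\kappa^2T\le K\mathcal M$, since $K>\kappa^2$ and $s\ge\sqrt\kappa$. We also have $L\sigma_0P/a^2\lesssim\Lambda K\mathcal M$. For this, use $\sigma_0\le a\sqrt K$ when $K\le\kappa s^2$, and $\sigma_0\le2\sigma$ otherwise.

These calls need no communication between anchors. They take $\mathcal O(\Lambda^4\mathcal M)$ rounds, plus one round per anchor. Adding (11) for the anchors gives $\mathcal O(\Lambda^4\mathcal R(K))$.

**Failure probability.** Stop and output $0$ if any of the above budgets, including the path budget, is exceeded. There are at most $T^C$ invocations of Lemmas 1 and 2, so all succeed with high probability. Every possible output has norm $\mathcal O(P)$, and hence gradient norm at most $T^C\epsilon$. Taking the constant in $\Lambda$ large enough and applying Lemma 4 gives $\mathbf E\|\nabla\Phi(\hat x)\|\le\epsilon$. ∎

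## Appendix D: Lower Bounds

In this appendix, $L$ has its original value.

### D.1 A Chain with Weak Links

Let $c_1=1/200$ and $\eta=c_1/2$. Define
$$H(t)=\int_0^t\min\{1,\tau_+\}\,d\tau,\qquad H_\eta(t)=H(t-\eta),\qquad u(t)=t-H(t-1).$$
The function $u$ is nondecreasing and equals $t$ for $t\le1$. It satisfies $u\le3/2$ and $|u(t)|\le|t|$.

Fix $n\ge1$ and $\ell\in\{0,2,3,\dots\}$, and put $\bar\ell=\max\{\ell,1\}$. Define $B_0(\alpha,\beta)=H_\eta(\alpha+\beta)$. For $\ell\ge2$ and $v\in\mathbb R^\ell$, define
$$B_\ell(\alpha,\beta;v)=H_\eta(\alpha-v_1)+\frac1\ell\sum_{i=2}^\ell H_\eta\big(\ell(v_{i-1}-v_i)\big)+H_\eta(v_\ell+\beta).$$
Each summand is a *link*. The *weak* links are the $\ell-1$ middle links of $B_\ell$, or the single link of $B_0$.

Let $\varrho=C\bar\ell\sqrt{n\bar\ell}$ with $C$ large. Put $\pi(X)=\chi(\|X\|/\varrho)X$, where $\chi$ is a fixed smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $\|\pi\|\le2\varrho$. The derivative of $\pi$ is bounded by an absolute constant and is $\mathcal O(1/\varrho)$-Lipschitz.

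For matrices $U,V$ with orthonormal columns, define the *coordinates*
$$w=U^\top\pi(X)\in\mathbb R^n,\qquad (v^1,\dots,v^n)=V^\top\pi(Y)\in\mathbb R^{n\ell}.$$
With $w_0=1$, set
$$G(X,Y)=\sum_{j=1}^n\Big[H_\eta(-w_j)-B_\ell\big(u(w_{j-1}),u(w_j);v^j\big)\Big]+\frac{c_1}8\|X\|^2-\frac{\|Y\|^2}{2\ell}.$$
For $\ell=0$, omit $Y$ and the last term. Order the coordinates as $v^1,w_1,v^2,w_2,\dots,w_n$. Each link joins a coordinate to its predecessor. Let $\Phi_G=\max_YG$, or $\Phi_G=G$ if $\ell=0$.

**Lemma 5.**

*(i) With any weights in $[-3,3]$, the sum of the weak links is $\mathcal O(\bar\ell)$-smooth. The rest of $G$ is $\mathcal O(1)$-smooth.*

*(ii) If $\ell\ge2$, then $G$ is $1/(2\ell)$-strongly concave in $Y$. This remains true when the weak links have weights in $[0,3]$.*

*(iii) $\Phi_G(0)\le0$ and $\Phi_G\ge-3n$. If $w_n<1$, then $\|\nabla\Phi_G(X)\|\ge c_1/4$.*

*Proof.* Each coordinate occurs in at most three terms. As functions of the coordinates, the sums of these terms have the smoothness stated in (i) and are $\mathcal O(\sqrt{n\bar\ell})$-Lipschitz. The curvature of $\pi$ adds $\mathcal O(\sqrt{n\bar\ell}/\varrho)\le1/(2\bar\ell)$. This proves (i).

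The links are convex in $v$, so their composition with $\pi$ is $1/(2\ell)$-weakly convex. This proves (ii).

For (iii), let $E(\alpha,\beta)=\min_v\{B_\ell(\alpha,\beta;v)+\|v\|^2/(2\ell)\}$, and let $E=B_0$ if $\ell=0$. Without the cutoff on $Y$, the maximizer has norm $\mathcal O(\ell\sqrt{n\ell})<\varrho$. It is therefore stationary for $G(X,\cdot)$, and by (ii) it is the maximizer. Thus
$$\Phi_G(X)=\sum_j\big[H_\eta(-w_j)-E(u(w_{j-1}),u(w_j))\big]+\frac{c_1}8\|X\|^2.$$
For $\alpha,\beta\le3/2$ we have $0\le E\le3$, which gives the bounds on the values. Both partial derivatives of $E$ lie in $[0,1]$.

We claim that $\partial_\beta E\ge c_1$ when $\alpha\ge1$ and $\beta\ge-c_1$. This is immediate for $\ell=0$. For $\ell\ge2$, let $q_0,\dots,q_\ell$ be the values of $H_\eta'$ on the successive links at the minimizer. Then
$$\partial_\beta E=q_\ell,\qquad q_{i-1}=q_i+v_i/\ell.$$
A link with $q_i<1$ has argument at most $q_i+\eta$.

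Suppose $q_\ell<c_1$. Then $v_\ell\le3c_1$. Using $v_{i-1}\le v_i+(q_{i-1}+\eta)/\ell$, backward induction gives
$$q_i,\ v_i\le3c_1(1+3/\ell)^{\ell-i}<61c_1,$$
and the same bound holds for $q_0$. Hence $\alpha\le v_1+q_0+\eta<1$, a contradiction. This proves the claim.

Now let $j$ be the first index with $w_j<1$, and suppose $\|X\|<\varrho$. The derivative of $\Phi_G$ along the $j$th column of $U$ is at most $-c_1/2+c_1/4$. This follows from the claim if $w_j\ge-c_1$, and from the term $H_\eta(-w_j)$ otherwise. If $\|X\|\ge\varrho$, the gradient has norm at least $c_1\varrho/4-\mathcal O(\sqrt n)\ge1$. ∎

### D.2 Hiding the Weak Links

**Split instance.** Divide the agents into two groups whose sizes differ by at most one. The first group holds the odd-numbered weak links, and the second holds the even-numbered ones. Each group weights its links by $M$ divided by its size, which is at most $3$. All agents hold the remaining terms of $G$, and gradients are exact.

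**Noisy instance.** Every agent has objective $G$. Let $\zeta$ be the ordered vector of dual coordinates multiplied by $\ell$, or let $\zeta=w$ if $\ell=0$. Index each weak link by the position $k$ of its right endpoint in $\zeta$. It has the form $\bar\ell^{-1}H_\eta(A_k)$. Put
$$q_k=H_\eta'(A_k),\qquad t_k=(|\zeta_k|-\eta/2)_+,\qquad \Theta_k=(1-\|t_{\ge k}\|)_+.$$
A sample consists of independent Bernoulli$(p)$ coins $\xi_k$. The oracle returns $\nabla G$, with the gradient of weak link $k$ multiplied by $1+\Theta_k(\xi_k/p-1)$. It is unbiased.

We next bound its noise. The indices with $\Theta_k>0$ form a tail on which $\|t\|<1$. We have $q_k\le1$, and $q_k\le t_{k-1}+t_k$ for $k\ge2$. So $q$ has norm at most $\sqrt5$ on this tail.

To compare two points, suppose $\Theta_k\ge\Theta_k'$ and write
$$\Theta_kq_k-\Theta_k'q_k'=(\Theta_k-\Theta_k')q_k+\Theta_k'(q_k-q_k').$$
Use the symmetric identity at the other indices. Since $|\Theta_k-\Theta_k'|\le\|\zeta-\zeta'\|$, the vector $(\Theta_kq_k)_k$ is bounded by $\sqrt5$ and is $\mathcal O(1)$-Lipschitz in $\zeta$.

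The noise is $\nu=-\bar\ell^{-1}(DA)^\top\big(\Theta_kq_k(\xi_k/p-1)\big)_k$. It involves only $Y$ if $\ell\ge2$, and only $X$ if $\ell=0$; call that variable $Z$. The Jacobian $\bar\ell^{-1}DA$ is bounded and Lipschitz with absolute constants. Therefore
$$\mathbf E\|\nu(Z)\|^2\lesssim\frac1p,\qquad \mathbf E\|\nu(Z)-\nu(Z')\|^2\lesssim\frac{\bar\ell^2}p\|Z-Z'\|^2. \tag{12}$$

**Lemma 6.** *Let $0<h\le L$ and $T\varphi(h/\mu)\ge C$. There is a scaled chain with $m\asymp T\varphi(h/\mu)$ weak links and the following properties.*

*(i) Its split instance satisfies Assumptions 1–5 with $\delta=h$.*

*(ii) Its noisy instance satisfies Assumptions 1 and 2, and satisfies Assumption 4 if $p\ge h^2/L^2$. For an absolute constant $C_1$, its variance is at most*
$$\frac{C_1\epsilon^2\max\{1,\sqrt{h/\mu}\}}{\kappa p}.$$

*(iii) $\|\nabla\Phi(x)\|\ge2\epsilon$ whenever the last coordinate $w_n$ of the scaled point $x$ is below $1$.*

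*Proof.* For a value $\lambda$ chosen below, define $E_0$ and $b$ by $c_1E_0/(4b)=3\epsilon$ and $E_0/b^2=\lambda/C$, with $C$ large. Then $E_0\asymp\epsilon^2/\lambda$. Let $n=\lfloor\Delta/(6E_0)\rfloor$, and fix a large constant $C_2\ge8$.

*Case $h\ge C_2\mu$.* Take $\lambda=L/8$ and $\ell=\lfloor2\sqrt{h/(C_2\mu)}\rfloor$. Set
$$f(x,y)=E_0G(x/b,\,y/b'),\qquad b'^2=E_0/(2\ell\mu).$$
By Lemma 5, this function and its reweighted versions are $\mu$-strongly concave in $y$. The weak part has smoothness $\mathcal O(\mu\ell^2)\le h/8$. The rest has smoothness at most $\lambda+\mathcal O(\mu\ell)\le L/4$.

By (12), the noise has variance $\mathcal O(\ell\mu E_0/p)=\mathcal O(\ell\epsilon^2/(\kappa p))$. Its mean-squared Lipschitz constant is at most $h/(8\sqrt p)$. The two initial gaps are at most $3nE_0$ and $E_0$. There are $n(\ell-1)\asymp T\sqrt{h/\mu}$ weak links.

*Case $h<C_2\mu$.* Take $\ell=0$ and $\lambda=c\kappa h\le L/8$, with $c$ small. Put $F(v)=E_0G(v/b)$. This function and its reweighted versions are $\lambda$-smooth. There are $n\asymp Th/\mu$ weak links. For $\kappa\ge8$, set
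$$f(x,y)=F(\gamma y)-\frac L8\|\gamma y-x\|^2,\qquad \gamma^2=8/\kappa.$$
This function is $5L/8$-smooth. It is strongly concave in $y$ with modulus $\gamma^2(L/4-\lambda)\ge\mu$. The weak part has smoothness at most $\gamma^2\lambda\le h/8$. The noise has variance $\mathcal O(\epsilon^2/(\kappa p))$ and mean-squared Lipschitz constant at most $h/(8\sqrt p)$.

At $v_*=\gamma y^*(x)$, we have $\nabla\Phi(x)=\frac L4(v_*-x)=\nabla F(v_*)$. Hence $\|\nabla F(x)\|\le\frac32\|\nabla\Phi(x)\|$, which gives (iii). Also $\Phi\ge F$, and
$$\Phi(0)-F(0)\le\frac{\|\nabla F(0)\|^2}{2\lambda}\le F(0)-\inf F\le3nE_0.$$
This gives Assumption 2. For $\kappa<8$, the function $f=F(x)-\frac\mu2\|y\|^2$ has all the stated properties directly. ∎

### D.3 Bound of the Progress

A weak link is *on* in a call if its coin is $1$ in the noisy instance, or if the calling agent holds it in the split instance. Assign to each agent a nondecreasing *level* in $\{0,\dots,m\}$, determined by the coins alone, with two properties:

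- After each round, every level is raised to the current maximum.
- After a call at level $j<m$ in which the $(j+1)$st weak link is on, the caller's level is at least $j+1$.

**Lemma 7.** *Let $U,V$ be independent uniformly random orthonormal frames in sufficiently high dimension. For any algorithm with a fixed finite number of calls, the following holds with probability at least $11/12$. If the final level is below $m$, then the output has $w_n<1$.*

*Proof.* Call a column of $U$ or $V$ *visible* at level $j$ if its coordinate precedes the right endpoint of the $(j+1)$st weak link. All columns are visible at level $m$.

Consider a simulated run. In it, each answer is computed after setting to zero all columns that are invisible at the caller's level following the call.

Condition on the coins and on the algorithm's randomness. In the simulated run, a point submitted at level $j$ depends only on the columns visible at that level. The same holds for the output at the final level. Given the visible columns, each other column is uniform on the unit sphere of a subspace of codimension at most $n\bar\ell$.

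Since $\|\pi\|\le2\varrho$, Chebyshev's inequality and a union bound apply. In sufficiently high dimension, with probability at least $11/12$, every invisible coordinate of every submitted point and of the output has magnitude at most $\eta/(3\bar\ell)$.

On this event, links between two invisible coordinates have zero gradient. So do the terms $H_\eta(-w_j)$ for invisible $w_j$. Invisible coordinates have $t_k=0$, so they do not affect the gates.

The only remaining term involving an invisible column is the $(j+1)$st weak link, whose gate equals $1$. If that link is off, its coefficient is zero. If it is on, its right endpoint is visible after the call. In either case the true answer equals the simulated answer. By induction, the two runs coincide. ∎

Suppose the final level is below $m$ with probability at least $3/4$. Lemmas 6 and 7 then give $\mathbf E\|\nabla\Phi(\hat x)\|\ge\frac23\cdot2\epsilon>\epsilon$ on average over $U,V$. The algorithm therefore fails on some fixed instance.

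### D.4 The Proof of Theorem 2

Pad each round to exactly $K$ calls per agent, and use the smallest levels allowed by the two rules.

In the split instance, no agent holds two consecutive weak links. The maximum level therefore rises by at most one per round. Taking $h=\min\{\delta,L\}$ gives $R^*(K)\gtrsim T\varphi(\delta/\mu)$. If this quantity is below the constant in Lemma 6, use $R^*(K)\ge1$ instead.

In the noisy instance, an agent's gain in one round is dominated by a Binomial$(K,p)$ variable $Z_i$. We have
$$\mathbf E\max_iZ_i\le MKp,\qquad \mathbf E\max_iZ_i\le\log\sum_i\mathbf Ee^{Z_i}\le2Kp+\log M.$$
By Markov's inequality, every admissible choice of $h$ and $p$ yields
$$R^*(K)\gtrsim\frac{T\varphi(h/\mu)}{\min\{MKp,\ Kp+\log M\}}. \tag{13}$$

Let $h_0=\sqrt{C_1}\,L/(\sqrt\kappa s)$. Parameter Condition 1 gives $h_0\le\mu$ and $T\varphi(h_0/\mu)\asymp\sqrt\kappa T/s\ge C$. For every $h\in[h_0,L]$, the choice $p=h^2/L^2$ makes the variance in Lemma 6 at most $\sigma^2$. This choice is therefore admissible. We use it three times.

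- With $h=h_0$, (13) gives $R^*(K)\gtrsim S/(MK)$.
- If $L/\sqrt K\ge h_0$, take $h=L/\sqrt K$. Then $Kp=1$, and $R^*(K)\gtrsim T\varphi(\kappa/\sqrt K)/\log2M$.
- If $L/\sqrt K<h_0$, take $h=h_0$. Then $Kp>1$, and $R^*(K)\gtrsim S/(K\log2M)$.

The maximum of the bounds obtained is at least a constant times their sum. ∎

### D.5 The Proof of Theorem 3

(a) Take $p=1/(2K)$ and $h=L\sqrt p$. Since $K\le c\kappa s^2$, we have $h\ge h_0$, so the instance is admissible.

Say that an agent *holds* a weak link if one of its stored samples has coin $1$ there. These events are independent across links, and each has probability at most $1/2$. With probability at least $3/4$, no agent holds $\lceil\log_2(4Mm)\rceil$ consecutive weak links.

At the start of each round, advance each agent's level through all consecutive weak links that it holds. This assignment satisfies the two rules, whichever samples are queried. Lemma 7 then shows that $\Omega(m/\log(4Mm))$ rounds are necessary.

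(b) Without Assumption 4, we may take any $h\in[\mu,L]$ and $p=C_1\sqrt{h/\mu}/(\kappa s^2)\le1$. Choosing $h=\mu$ in (13) gives the second term. For the first term, choose
$$\sqrt{h/\mu}=\min\big\{\sqrt\kappa,\ \max\{1,\kappa s^2/K\}\big\}.$$
Then $Kp\lesssim\max\{1,K/(\kappa s^2)\}$, and (13) gives the claim. ∎

### D.6 The Proof of Corollary 1

The infeasibility statement is part of Theorem 2. For the lower bound in (3), consider a successful algorithm with $R'\le R$ rounds and $N=KR'$. Theorem 2 gives $N\gtrsim S/M$. Up to logarithms, it also shows that $R'$ is at least one of the three entries of the minimum in (2). Substituting $K=N/R'$ gives, respectively,
$$N\gtrsim\frac{\kappa^2T^4}{R'^3},\qquad N\gtrsim\frac{\kappa^2T^2}{R'},\qquad N\gtrsim S,$$
again up to logarithms. Each of the three entries, multiplied by $K$, is also at least $\sqrt\kappa T$. This proves the lower bound.

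For the upper bound, put $R_0=\min\{R/(C\log^4T),\,\sqrt\kappa T\}$. Let $N_0$ be the expression inside (3) evaluated at $R_0$, and take $K=\lceil N_0/R_0\rceil$. The same substitutions show that $\mathcal R(K)\le5R_0$.

For $C$ large enough, Theorem 1 then uses at most $R$ rounds and $\tilde{\mathcal O}(N_0)$ samples per agent. Finally, $N_0$ is within logarithmic factors of the same expression evaluated at $R$. ∎
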